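# On the Causal Knowledge That Additional Variables Can Replace in the Presence of Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery draws on conditional independence and on background knowledge. Andrews, Spirtes and Cooper (2020) proved FCI complete with tiered knowledge by trading the second for the first: they added dummy variables whose independences say what the tiers say. We study how far this trade can go, and hence what observational data can establish about given variables when any number of others are measured. For a set of exposures and a set of outcomes, we prove that an and/or combination of claims "x causes y" is exactly the positive content of some independence model if and only if its solutions are closed under one operation, which we call splicing. With n exposures and n outcomes, 2^Θ(n²) additional variables are necessary and sufficient in the worst case. For knowledge of edge marks on an arbitrary graph, we prove that dummy variables can replace exactly one kind, a partially ordered version of tiers.

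## 1 INTRODUCTION

When common causes may be unmeasured, the causal relations among measured variables are represented by a maximal ancestral graph (MAG). Conditional independence determines this graph up to Markov equivalence. The FCI algorithm recovers the edge marks shared by the equivalence class and reports them in a partial ancestral graph, or PAG (Spirtes et al., 2000; Zhang, 2008).

Background knowledge narrows the class. Without latent variables, the rules of Meek (1995) find every orientation that follows from known edge directions. With latent variables, complete procedures are known for tiers without cross-tier confounding (Andrews et al., 2020), for local knowledge (Wang et al., 2023), and in several further cases (Venkateswaran and Perković, 2024). Wang and Zhou (2026) give one for knowledge of tails and show that the general problem is NP-hard.

These works fix the data and ask what follows. We ask the inverse question: which states of causal knowledge can independence data produce at all? The answer separates knowledge that a larger observational study could have supplied, with nothing gained or lost, from knowledge that no such study reproduces.

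### 1.1 Replacing Knowledge by Variables

The question comes from the proof of Andrews et al. (2020). They attach dummy variables to the causal graph so that FCI, run without knowledge, draws the conclusions that the tiers would have given. We turn that device into a definition. Write [G] for the Markov equivalence class of G and H(O) for the subgraph of H induced by O.

**Definition** *replaceable*: A nonempty set K of MAGs over O is replaceable if some MAG G⁺ over a superset of O satisfies K = {H(O) : H ∈ [G⁺]}. The additional variables are called *dummies*.

For example, take three pairwise adjacent variables x, y, z. The knowledge that neither y nor z causes x is replaceable. So is the knowledge that x causes both. The intermediate statement, that x causes y and z does not cause x, is not. Theorem 2 decides every such case by a condition on triples of variables.

### 1.2 Exposures and Outcomes

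Data can establish more than edge marks. If y and y′ are independent given x but not marginally, then x causes y or y′. Claassen and Heskes (2011) derive the marks of a PAG from such statements together with statements of non-causation. Roumpelaki et al. (2016) compare pairwise conclusions drawn from different sets of variables. We know of no earlier description of which combinations of causal claims can be the result of a study.

Fix disjoint finite sets A of exposures and B of outcomes.

**Definition** *table*: A table is a set π ⊆ A × B. Its row at x is π(x) = {y : (x, y) ∈ π}, and π(J) is the union of the rows at J ⊆ A. The table of a MAG containing A ∪ B consists of the pairs (x, y) such that x is an ancestor of y.

**Definition** *positive knowledge*: Positive knowledge is a nonempty set of tables closed under supersets. Equivalently, it is the solution set of a satisfiable and/or combination of claims "x causes y".

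**Definition** *compatible*: A table is compatible with a MAG G⁺ if it contains the table of some member of [G⁺].

Thus π is compatible when the independences do not refute the joint hypothesis that every pair outside π is non-causal. An and/or combination holds throughout [G⁺] exactly when it holds in every compatible table. The compatible tables therefore record everything positive that a study establishes about the effects of A on B.

**Definition** *splice*: The splice of tables π and π′ at J ⊆ A is the table whose row at x is

(i) π(x) if x ∈ J;

(ii) π′(x) ∪ π(J) if x ∉ J.

Our main result, Theorem 1, says that closure under splicing is the only restriction on the positive conclusions of a study. For instance, "x₁ causes y₁ or x₂ causes y₂" is never the whole positive content of a study, because the splice of {(x₁, y₁)} and {(x₂, y₂)} at {x₂} is empty. On the other hand, a study can establish that an exposure affects at least 17 of 30 outcomes while leaving every choice of 17 possible.

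### 1.3 Outline

Section 2 fixes terminology and states the published results that we use. Section 3 states four lemmas, proves the theorems from them, and gives the resulting algorithm. Section 4 concludes. The lemmas are proved in the supplement that follows the references.

## 2 BACKGROUND

A mixed graph has at most one edge, directed (→) or bi-directed (↔), between any two vertices. It is *ancestral* if no edge has an arrowhead at an ancestor of its other endpoint. An asterisk stands for any mark.

A *collider path* is a path whose interior vertices are all colliders. A single edge is a collider path. An *inducing path* is a collider path whose interior vertices are ancestors of its endpoints.

Two vertices are m-connected given S if they are joined by a walk whose colliders are in S and whose other vertices are not. We call such a walk *connecting*. This is equivalent to the usual definition by paths. A MAG is an ancestral graph in which every nonadjacent pair is m-separated by some set.

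**Definition** *discriminating path*: A path ⟨x, q₁, …, q_r, b, y⟩ with r ≥ 1 discriminates b if x and y are nonadjacent and each q_i is a collider on the path and a parent of y. In an ancestral graph, b is a collider on this path exactly when its edge to y has an arrowhead at b.

**Definition** *PAG*: The PAG of a nonempty set of Markov equivalent MAGs has their skeleton, the marks they all share, and circles elsewhere. A path is *possibly directed* from u to v if none of its edges has an arrowhead at the end nearer to u. A collider path of a PAG must have actual arrowheads at its interior vertices.

**Definition** *balanced*: A PAG is balanced if u ∗→ v ∘–∗ w always implies an edge u ∗→ w.

We use three published facts.

**Fact 1** (Richardson and Spirtes, 2002). An ancestral graph is a MAG if and only if no inducing path joins two nonadjacent vertices. Every DAG with latent variables is represented by a MAG with the same separations and ancestral relations among the observed variables, and every MAG arises in this way.

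**Fact 2** (Spirtes and Richardson, 1996). Two MAGs are Markov equivalent if and only if they have the same skeleton, the same unshielded colliders, and the same collider status for the discriminated vertex of every path that is discriminating in both. The middle vertex of an unshielded triple, or the vertex discriminated by a path, belongs to a given separating set of the endpoints if and only if it is a non-collider.

Fact 2 has three immediate consequences.

- (2a) Corresponding induced subgraphs of equivalent MAGs are equivalent MAGs.
- (2b) Two ancestral graphs with the same skeleton are equivalent MAGs if each nonadjacent pair has a set that separates it in both.
- (2c) If ⟨x, …, b, y⟩ discriminates b in every member of [G], then the mark at b toward y is not a circle in the PAG of [G].

**Fact 3** (Zhang, 2008). From the skeleton of G and one separating set for each nonadjacent pair, the rules R0–R4 followed by R8–R10 produce the PAG of [G]. This PAG is balanced.

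## 3 METHOD

Our strategy has two halves. We first describe an equivalence class by positive clauses on its ancestral orders. Such clauses survive the gluing of two orders along a tier boundary, which gives closure under splicing. We then show that dummies can impose simple clauses without side effects, and assemble these clauses into a network that realizes any positive knowledge closed under splicing.

**Assumptions**: The causal model is a DAG with latent variables and no selection, and the Markov and faithfulness conditions hold. By data we mean a conditional independence oracle. By Fact 1, the data establish a statement about ancestry exactly when it holds throughout the equivalence class.

### 3.1 Partially Tiered Background Knowledge

**Definition** *partially tiered knowledge*: Partition O into tiers, and let < be a strict partial order on the tiers. A MAG respects the tiers if x → y implies tier(x) ≤ tier(y). For tier(x) < T, the *claim* [x, T] says that every edge between x and T is directed out of x. Partially tiered knowledge consists of such tiers and any set of claims.

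The tiers of Andrews et al. (2020) are the case of a total order with all claims. A total order with no claims allows confounding across tiers, as in Bang and Didelez (2025).

**Definition** *requirement*: A requirement at x is either a claim [x, T₁], or a disjunction "[x, T₁] or [x, T₂]" in which T₁ and T₂ are distinct, incomparable tiers.

### 3.2 Proof Concepts

Let P be the PAG of [G]. For nonadjacent x and y, let N(x, y) be the set of common neighbors that are non-colliders between them. In every member of [G], each vertex of N(x, y) is a parent of x or of y. Two vertices of N(x, y) are *linked* if they are equal or are joined by a collider path of P that lies in N(x, y).

**Definition** *admissible order*: A strict partial order ≺ on the vertices is admissible if

(i) u ≺ x whenever u → x is in P;

(ii) u ≺ x or v ≺ y whenever u and v are linked in N(x, y).

**Definition** Orient(P, ≺): Replace each circle of P, say at u on the edge to v, by a tail if u ≺ v and by an arrowhead otherwise.

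**Definition** Ext(H): Let H satisfy given tiers and requirements. Discard any requirement at x that names a tier containing no neighbor of x, since it holds automatically. Extend H in two steps.

1. *Sources.* Add a vertex s₀ with a directed edge to every vertex of O. For each tier T, add a vertex s_T with a directed edge to every vertex in a tier ≥ T.

2. *Copies.* For each requirement at x, put T₂ = ∅ if it is a single claim. Let D be the union of the tiers strictly above a tier that it names. Add two vertices w₁ and w₂. Join w_j to each neighbor z of x in T_j ∪ D, with the same marks as the edge between x and z.
   - For a single claim, add x → w₂ → w₁.
   - For a disjunction, add x → w₁ and x → w₂. Add w₂ → w₁ if H satisfies [x, T₁], and w₁ → w₂ otherwise.

The sources adapt the dummies of Andrews et al. (2020). The two copies for a disjunction use the unbridged-path configuration of Wang et al. (2024), which also appears in the hardness proof of Wang and Zhou (2026).

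### 3.3 Theoretical Results

**Lemma 1.** If a balanced PAG has a possibly directed path from u to v, then it has no edge v ∗→ u.

This is well known for the PAG of a whole class. We need it for subsets of a class as well.

**Lemma 2.** Let P be the PAG of [G]. The proper-ancestor relation ≺ of any H ∈ [G] is admissible, and H = Orient(P, ≺). Conversely, if ≺ is admissible, then Orient(P, ≺) belongs to [G] and its proper-ancestor relation is contained in ≺.

This lemma describes an equivalence class exactly by positive clauses with at most two terms. The clauses with u = v are those of Claassen and Heskes (2011). Partial orders were used to index MAGs by Bernstein et al. (2020), and our proof follows Zhao et al. (2005) in working with shortest collider paths.

**Lemma 3.** Let G satisfy given tiers and requirements, and let K be the set of members of [G] that satisfy them. Then Ext(G) is a MAG and K = {H(O) : H ∈ [Ext(G)]}. The skeleton and separating sets of Ext(G) can be computed in polynomial time from those of G and the knowledge.

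**Lemma 4.** In the PAG of an equivalence class, x → y ∘–∘ z implies x → z.

To regard a set of tables as a set of MAGs, identify π with the complete graph on A ∪ B that has x → y for (x, y) ∈ π and bi-directed edges elsewhere.

**Theorem 1.** For positive knowledge 𝒫, the following are equivalent.

(a) 𝒫 is replaceable.

(b) 𝒫 is the set of tables compatible with some MAG over a superset of A ∪ B.

(c) 𝒫 is closed under splicing.

If |A| = n and 𝒫 has m minimal tables, then O(n⁴m³ + nm|B|) dummies suffice in (a).

In (b), nothing is assumed about the adjacencies or the causal order of the variables.

*Proof.* **(a) ⇒ (b).** In an ancestral graph, a vertex is an ancestor of a neighbor exactly when it is a parent of that neighbor. So the tables of the members of [G⁺] are exactly those in 𝒫. Since 𝒫 is closed under supersets, these are also the compatible tables.

**(b) ⇒ (c).** Splicing is monotone in both tables. It therefore suffices to treat the tables π and π′ of two members H and H′ of [G⁺].

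Let U consist of J and its descendants in H. Define a strict partial order ≺ as follows. Inside U, use ancestry in H. Outside U, use ancestry in H′. Place every vertex outside U before every vertex in U. Then a vertex in U precedes all its proper descendants in H, and a vertex outside U precedes all its proper descendants in H′.

By the first part of Lemma 2, this gives condition (i) of admissibility. It also gives condition (ii) when u and v lie on the same side of U. Otherwise we may assume by symmetry that u ∈ U and v ∉ U. In H, the vertex u is a parent of x or of y. In the first case u ≺ x. In the second case y ∈ U, so v ≺ y.

Hence ≺ is admissible, and by Lemma 2 some member of [G⁺] has its ancestry contained in ≺. Since U ∩ B = π(J), the row of this member at an exposure x is contained in

- π(x) if x ∈ J;
- π(J) if x ∈ U ∖ J;
- π′(x) ∪ π(J) if x ∉ U.

The splice contains this table and is therefore compatible.

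**(c) ⇒ (a).** List the minimal tables as π₁, …, π_m, repeating some so that m ≥ 2 is a power of two. This at most doubles m. A *token* is a pair (x, i) with x ∈ A and 1 ≤ i ≤ m, and i is its *index*. In the network below, each exposure selects an index, and exposures that disagree are forced to share effects.

*The network.* Put L = n²m + 1. We arrange vertices in layers, with A first and B last, and impose the following requirements.

1. Each x ∈ A is the root of a complete binary tree with one level per layer. Its leaves are c(a, 0) for the tokens a = (x, i). Each non-leaf must be a parent of at least one of its two successors in the tree.
2. For 0 ≤ s ≤ L, the vertices c(a, s), one for each token a, form a layer. For s < L we require c(a, s) → c(a, s+1).
3. Between these two layers is a layer of gates, with one gate g for each pair of tokens a, b of different indices. We require c(a, s) → g and c(b, s) → g. We also require g → c(a, s+1) or g → c(b, s+1).
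4. For a = (x, i) and y ∈ π_i(x), we require c(a, L) → y.

Make each vertex a tier, with one tier below another when it lies in an earlier layer. Take the complete skeleton on these vertices. All MAGs with this skeleton are equivalent, and they correspond to strict partial orders. Call such a MAG a *solution* if it satisfies the tiers and requirements.

The two targets of each disjunction share a layer and so are incomparable. By Lemma 3, it now suffices to show that the tables of the solutions are exactly 𝒫. Counting vertices and requirements then gives the stated number of dummies.

*Every table of 𝒫 occurs.* Let ρ ⊇ π_i. Select one edge in each disjunction as follows. Route each tree to its leaf of index i. Route each gate that has a token of index i to that token. Make the other selections arbitrarily.

Add the required single edges and the edges of ρ, and take the transitive closure. An exposure x reaches only token vertices of (x, i). The outcomes it reaches are therefore π_i(x) ∪ ρ(x) = ρ(x).

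*No other table occurs.* Take a solution with table ρ. Let U(a, s) be the set of exposures that are ancestors of c(a, s). These sets increase with s, and for each s their sizes sum to at most n²m. So for some s < L, none of them changes between s and s+1. Write U(a) for the sets at this step. They have three properties.

- By requirement 1, each exposure x has a token t_x = (x, i(x)) with x ∈ U(t_x).
- By requirements 2 and 4, w ∈ U((x, i)) implies π_i(x) ⊆ ρ(w).
- If a and b have different indices, then one of U(a) and U(b) contains the other. Indeed, if their gate points to c(a, s+1), then U(b) ⊆ U(a, s+1) = U(a).

We prove by induction on |A′| that for every A′ ⊆ A, some table of 𝒫 has its row at x contained in ρ(x) for all x ∈ A′. The empty case holds because 𝒫 is nonempty.

For nonempty A′, choose x₀ ∈ A′ with |U(t_{x₀})| largest, and put k = i(x₀). Define

M = ⋃ {U(t_w) : w ∈ A′, i(w) ≠ k},

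J = {x ∈ A′ : i(x) = k and M ⊆ U(t_x)}.

The third property and the choice of x₀ give x₀ ∈ J.

Every w ∈ A′ ∖ J lies in M. This is immediate if i(w) ≠ k. If i(w) = k, then U(t_w) fails to contain one of the sets whose union is M. By the third property it is contained in that set, so again w ∈ M.

By the second property, π_k(x) ⊆ ρ(x) for x ∈ J, and π_k(J) ⊆ ρ(w) for w ∈ A′ ∖ J. Let π′ ∈ 𝒫 be the table given by induction for A′ ∖ J. The splice of π_k and π′ at J lies in 𝒫 and has the required rows on A′.

Taking A′ = A shows that ρ contains a table of 𝒫. Hence ρ ∈ 𝒫. □

**Corollary 1.**

(i) If the data establish that some exposure causes some outcome, then they establish this of one particular exposure.

(ii) With a single exposure, all positive knowledge is replaceable.

(iii) Let 𝒰 be any nonempty family of subsets of {1, …, n} closed under supersets. There is an equivalence class over which the set {i : x_i causes y_i} takes exactly the values in 𝒰.

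*Proof.* (i) Suppose that each exposure x has a compatible table with an empty row at x. Splicing that table with another at {x} empties row x of the other and changes no other row. Repeating this makes the empty table compatible.

(ii) Every splice is one of its two arguments.

(iii) Take the tables that contain all (x_i, y_j) with i ≠ j and whose diagonal lies in 𝒰. If J is nonempty, then every row outside J of a splice of π and π′ is full, so the splice contains π. If J is empty, the splice is π′. □

**Corollary 2.** For |A| = |B| = n, the worst-case number of dummies needed for replaceable positive knowledge is 2^Θ(n²). Any encoding of the positive conclusions of a study about A and B needs 2^((1−o(1))n²) bits in the worst case.

*Proof.* The upper bound follows from m ≤ 2^(n²).

For the lower bound, give the exposures disjoint pools of subsets of B of size ⌊n/2⌋, with q = 2^(n−O(log n)) sets in each pool. Call a table *basic* if each row belongs to the pool of its exposure. There are qⁿ basic tables, all of the same size.

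Take any set of basic tables, and add all tables that strictly contain some basic table. The result is positive knowledge. A splice of two of its members at a nonempty proper subset J contains a basic table. The containment is strict, because a row outside J contains two different sets of size ⌊n/2⌋. So the result is closed under splicing.

This gives 2^(qⁿ) different replaceable families, which proves the bound on encodings. There are fewer than 2^(N²) mixed graphs on N labelled vertices, and a smaller graph can be padded with isolated vertices. So some family needs N ≥ q^(n/2). □

A PAG over A ∪ B has O(n²) bits. No summary of comparable size can therefore retain what a larger study establishes about these variables.

We now turn to knowledge of edge marks on an arbitrary graph.

**Theorem 2.** Let K be the nonempty set of members of [G] that have prescribed marks, and let Q be the PAG of K. The following are equivalent.

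(a) K is replaceable.

(b) Q is balanced, and x → y ∘–∘ z implies x → z in Q.

(c) K is the set of members of [G] that satisfy some partially tiered knowledge.

In that case O(|O|²) dummies suffice.

*Proof.* If (a) holds, then Q is an induced subgraph of the PAG of [G⁺]. That PAG has both properties in (b), by Fact 3 and Lemma 4, and both pass to induced subgraphs.

Assume (b). Reachability by possibly directed paths in Q is a preorder. Take its equivalence classes as tiers, with the induced order. By Lemma 1, an edge between u and v has an arrowhead at u exactly when tier(u) ≰ tier(v). So a member of [G] that respects the tiers has all the arrowheads of Q. Conversely, every member of K respects the tiers, since its directed edges are possibly directed in Q.

Edges inside a tier have no arrowheads, and hence no tails. They connect the tier, because a possibly directed path between two of its vertices stays in it. If x → y is in Q, then (b) gives x → z for every z in the tier of y. Include the claim [x, tier(y)] for each such edge. The members of [G] satisfying this knowledge are exactly those with all the marks of Q, and these form K. This proves (c).

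Finally, Lemma 3 gives (c) ⇒ (a), with at most |O| + 1 sources and two copies per claim. □

In the three-variable example of Section 1.1, the intermediate statement gives x → y ∘–∘ z and x ∘→ z. This PAG is balanced but fails the second condition in (b).

### 3.4 FCI with Dummy Variables

Algorithm 1 uses Lemma 3 for discovery. The dummies need no data, since their separating sets are known in advance.

```
Algorithm 1: FciDummies
Input:  Independence oracle over O; correct tiers and requirements
Output: PAG over O
Run the adjacency search of FCI on O ;
Add the sources and copies, with circles on all their edges ;
Assign separating sets as in the proof of Lemma 3 ;
Apply R0-R4 and then R8-R10 until none applies ;
return the subgraph induced by O
```

By Fact 3, the graph before the last line is the PAG of [Ext(G)]. By Lemma 3, the output is the PAG of the members of [G] that satisfy the knowledge. The algorithm is therefore sound and complete, and it makes no independence tests beyond those of FCI.

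## 4 CONCLUSIONS

We have characterized the positive knowledge about exposures and outcomes that independence data can produce: it is the knowledge closed under splicing. The condition forbids a study from showing that one of several exposures causes an outcome without identifying one that does. Yet it permits every monotone condition on the effects of a single exposure. For edge marks, dummy variables replace partially tiered knowledge and nothing else.

Theorem 1 concerns positive claims between disjoint sets of variables. We do not characterize knowledge in which a variable is both an exposure and an outcome, or arbitrary combinations of positive and negative claims. Selection bias and constraints other than conditional independence are also left open. Finally, Theorem 2 does not say that FCI is incomplete whenever knowledge is not replaceable.

## SUPPLEMENT

### A Proof of Lemma 1

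Take a counterexample with a shortest path u = v₀, …, v_r = v. Then r ≥ 2. The path is not directed, since the underlying MAGs are ancestral. Let v_i be the first vertex with a circle toward its successor.

If i = 0, balance gives v ∗→ v₁, a shorter counterexample. If i > 0, then v_{i−1} → v_i ∘–∗ v_{i+1}, so balance makes v_{i−1} and v_{i+1} adjacent. Some underlying MAG contains v_{i−1} → v_i → v_{i+1}, so this edge has no arrowhead at v_{i−1} in the PAG. Skipping v_i gives a shorter counterexample. □

### B Proof of Lemma 2

**Ancestral orders are admissible.** Let ≺ be proper ancestry in H ∈ [G]. Condition (i) and the identity H = Orient(P, ≺) are immediate.

Suppose (ii) fails for x and y. Take a shortest collider path w₁, …, w_r of P in N(x, y) with w₁ ⊀ x and w_r ⊀ y, allowing r = 1. Each w_i is a parent of x or y, so r ≥ 2. By minimality, w₂, …, w_r are ancestors of x, and w₁, …, w_{r−1} are ancestors of y.

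It follows that w₁ is a parent of neither x nor w₂, and w_r is a parent of neither y nor w_{r−1}. So ⟨x, w₁, …, w_r, y⟩ is an inducing path of H, contrary to Fact 1.

**Admissible orders give members.** Let ≺ be admissible and put H = Orient(P, ≺).

*Step 1: H is ancestral.* Every directed edge of H follows ≺. So H is acyclic and its ancestry is contained in ≺. Suppose H has a directed path from u to v and an edge v ∗→ u. Since u ≺ v, this arrowhead belongs to P. The path is possibly directed in P, contrary to Lemma 1.

*Step 2: The endpoints of every collider path of H are joined by a collider path of P on a subset of its vertices.*

Take a shortest counterexample p = ⟨x = v₀, v₁, …, v_m, v_{m+1} = y⟩. Then x and y are nonadjacent, and some interior vertex has a circle on p in P.

If m = 1, balance forces both marks at v₁ to be circles. Hence v₁ ∈ N(x, y), v₁ ⊀ x and v₁ ⊀ y, contrary to (ii).

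Let m ≥ 2. Every chord of p has, in H, a tail at an interior vertex of p, since otherwise it would give a shorter counterexample.

Let v_j be an interior vertex with a circle on p. Minimality applied to ⟨v_{j−1}, v_j, v_{j+1}⟩ shows that v_{j−1} and v_{j+1} are adjacent. Up to reversing p, we have v_{j+1} → v_{j−1} in H, with v_{j+1} interior. We claim that then

(∗) j = 1, the mark at v₁ toward x is a circle in P, and v₂, …, v_m are parents of x in H.

First, v_j has a circle toward v_{j−1}. Otherwise v_{j−1} ∗→ v_j ∘–∗ v_{j+1} in P, and balance would put an arrowhead at v_{j+1} on the chord.

Next, let l ≥ j+2. Suppose that v_{j+1}, …, v_{l−1} are parents of v_{j−1} in H, and that the subpath from v_{j−1} to v_l is not all of p. By minimality, a collider path of P on vertices of this subpath joins its ends. None of v_j, …, v_{l−1} has an arrowhead toward v_{j−1} in P, so that path is a single edge. Since v_l ∗→ v_{l−1} → v_{j−1} in H, this chord has an arrowhead at v_{j−1}. Hence v_l is interior and v_l → v_{j−1}.

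If j ≥ 2, this induction reaches l = m+1, which is impossible because y is not interior. So j = 1, and the induction up to l = m proves (∗).

Thus only v₁ and v_m can have circles on p, and we may assume that v₁ does. Suppose that v_m has none. Let l be the largest index in 1, …, m such that v_l has a circle toward x. By (∗), the vertices v_{l+1}, …, v_m are parents of x in P.

- If l = m, then y ∗→ v_m ∘–∗ x contradicts balance.
- If l < m, then ⟨y, v_m, …, v_l, x⟩ discriminates v_l in every member of [G], contrary to (2c).

So v_m has a circle on p, and the mirror image of (∗) holds as well. Every interior vertex is now adjacent to both x and y and is a parent of one of them in H. All of them therefore lie in N(x, y), and v₁ and v_m are linked. Their circles toward x and y, respectively, became arrowheads in H. Hence v₁ ⊀ x and v_m ⊀ y, contrary to (ii).

*Step 3: Rerouting.* Let ⟨q₀, …, q_r⟩, with r ≥ 1, be a collider path of P with an arrowhead at q_r. Let w be off the path, with q_r ∘–∗ w. We show that for some j < r, the path ⟨q₀, …, q_j, w⟩ is a collider path of P with an arrowhead at w.

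Let j < r be largest such that j = 0 or q_j is not a parent of w in P. If j = r−1, balance gives q_j ∗→ w. If j < r−1, then q_j is adjacent to w, since otherwise (2c) would exclude the circle at q_r. In that case q_j ∗→ q_{j+1} → w gives q_j ∗→ w as well.

If j = 0, or if this edge has an arrowhead at q_j, we are done. Otherwise q_j ∘→ w, and we apply induction on r.

*Step 4: H is maximal.* Suppose an inducing path of H joins nonadjacent x and y. By Step 2, a collider path of P joins them whose interior vertices are ancestors of {x, y} in H. Choose such a path p that minimizes the sum of the directed distances in H from its interior vertices to {x, y}.

Since G is maximal, some interior vertex q is not an ancestor of {x, y} in G. Let q → w → ⋯ be a shortest directed path in H from q to {x, y}. It has no chords. If its first edge were directed in P, balance would make all its edges directed in P, and hence in G. So q ∘–∗ w in P.

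If w is not on p, apply Step 3 to both halves of p and join the results at w. If w is on p, apply Step 3 to the half that does not contain w, and continue from w along p. Either way we obtain a collider path of P between x and y that omits q and adds at most w. This lowers the sum, a contradiction. By Fact 1, H is a MAG.

*Step 5: H is equivalent to G.* Step 2 applies to G too, by the first part of the lemma. An unshielded collider of either graph is therefore a collider in P, and so in both.

Let ⟨x, q₁, …, q_r, b, y⟩ be discriminating in both graphs, with b a collider in one. By Step 2, a collider path of P on these vertices joins x and y. Its last interior vertex is b, because each q_i is a parent of y. So P has an arrowhead at b toward y, and b is a collider in both graphs. Fact 2 completes the proof. □

### C Proof of Lemma 3

We first show that the graphs Ext(H), for H ∈ K, are equivalent MAGs. They share a skeleton. By (2b), it suffices to show that they are ancestral and to give separating sets that do not depend on H.

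*Sources.* Let H⁰ be H with the sources added. It is ancestral. A nonadjacent pair in O is separated by its separating set in G together with all the sources. A source is separated from any non-neighbor by the empty set. Indeed, a collider-free walk from a source is directed, and the children of a source form a set closed under descendants.

*Collapsing the copies.* Let φ send each copy to the vertex x at which its requirement is made, and fix all other vertices. Call the sets φ⁻¹(x) *groups*. Edges within a group are directed and form no directed cycle. Every other edge maps to an edge of H⁰ with the same marks. Hence Ext(H) is ancestral.

Suppose φ(a) and φ(b) are distinct and nonadjacent, and let S be their separating set in H⁰. Then φ⁻¹(S) separates a and b. To see this, take a connecting walk and shorten it so that it meets the groups of a and b only at its ends. Consider each maximal stretch within another group.

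- In a conditioned group, all vertices of the stretch are colliders. So the stretch is a single vertex.
- In an unconditioned group, none is a collider. So the entering and leaving edges do not both have arrowheads at the stretch.

Collapsing the stretches gives a connecting walk in H⁰ given S, a contradiction.

*The remaining pairs.* Each remaining nonadjacent pair contains a copy. Fix its requirement at x, with copies w₁ and w₂, and put Λ = T₁ ∪ T₂ ∪ D. The sets Λ, T₁ ∪ D and T₂ ∪ D are closed upward in the tier order and omit x. Their preimages under φ are therefore closed under children and omit x, w₁ and w₂.

Every edge from w₁ or w₂ to Λ has an arrowhead in Λ.Suppose we condition on a subset of {x, w₁, w₂}. A connecting walk that enters one of these preimages with an arrowhead is directed from then on, and stays there. If x is conditioned on, no connecting walk passes from w₁ or w₂ through x, since those edges are out of x. The construction also ensures the following, for {j, k} = {1, 2}:

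(†) If w_k → w_j, then every edge between w_j and T_j is out of w_j.

There are four cases.

1. If b lies outside φ⁻¹(Λ) ∪ {x, w₁, w₂}, then {x} separates either copy from b.
2. Suppose b is a copy for another requirement, made at x′ with set Λ′. We cannot have both x′ ∈ Λ and x ∈ Λ′. So case 1 applies to one of the two requirements.
3. Suppose b ∈ Λ is adjacent to x but not to w_k. Then b ∈ T_j, and {x, w_j} separates them. A connecting walk from w_k either enters T_k ∪ D directly or passes through w_j as a collider. In the second case, (†) shows that it can leave from w_j only into D. It never reaches T_j.
4. For a single claim, {w₂} separates w₁ from x. A walk from w₁ is either blocked at w₂ or enters Λ.

All these sets are independent of H and computable in polynomial time. Hence Ext(H) ∈ [Ext(G)] for each H ∈ K, and its subgraph induced by O is H.

*The converse.* Let F ∈ [Ext(G)]. By (2a), F(O) ∈ [G].

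Let x, y ∈ O be adjacent, with T = tier(x) ≰ tier(y). Then s_T → x ←∗ y is an unshielded collider in Ext(G). So F has an arrowhead at x on the edge to y, and F(O) respects the tiers.

Consider a requirement at x, and again put T = tier(x). The unshielded collider s₀ → x ← s_T gives s₀ ∗→ x in F. For each of its copies w adjacent to x, the triple ⟨s₀, x, w⟩ is an unshielded non-collider. So x → w in F.

For a single claim, the unshielded non-collider ⟨x, w₂, w₁⟩ now gives w₂ → w₁. For a disjunction, the edge between the copies has at least one arrowhead. In either case, the requirement names a tier T_j such that w_k ∗→ w_j and x is an ancestor of w_j in F.

For each neighbor z of x in T_j, the triple ⟨w_k, w_j, z⟩ is an unshielded non-collider, by (†). Hence w_j → z in F, and ancestrality forces x → z. So F(O) satisfies [x, T_j], and F(O) ∈ K. □

### D Proof of Lemma 4

Fix y ∘–∘ z in the PAG P. By balance, v ∗→ y holds in P if and only if v ∗→ z does. If x → y, then x ∗→ z, and by Lemma 1 the mark at x is not an arrowhead. It remains to exclude a circle.

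We use induction on the order in which the rules of Fact 3 place tails on edges into y. Five rules can place the tail of x → y.

*R1.* Here v ∗→ x for some v not adjacent to y. A circle at x toward z would give v ∗→ z by balance, and hence v ∗→ y, a contradiction.

*R4.* Here ⟨v, q₁, …, q_r, x, y⟩ is discriminating. By induction, q_i → z for all i. If v were adjacent to z, then v ∗→ q₁ → z would force v ∗→ z, and hence v ∗→ y. So ⟨v, q₁, …, q_r, x, z⟩ is discriminating in every member, and (2c) applies.

*R8.* Here x → v → y. By induction v → z, so x is an ancestor of z in every member.

*R9.* Here ⟨x = v₀, v₁, …, v_r = y⟩ is possibly directed, its consecutive triples are unshielded, and v₁ is not adjacent to y. Close this path into a cycle with the edge between x and y. In every member, all vertices of the cycle except y are non-colliders. A cycle with no collider would be directed, so y is a collider in every member. Thus v_{r−1} ∗→ y in P, and so v_{r−1} ∗→ z.

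By Lemma 1, no possibly directed path leads from z to v_{r−1}. Hence z is off the path, and any edge between z and a vertex v_i with i < r has an arrowhead at z. Such a vertex is also adjacent to y. So neither v₁ nor v_{r−2} is adjacent to z. Lemma 1 also excludes an arrowhead at v_{r−1} toward z. Thus R9 would apply to x ∘→ z, using the same path with z in place of y.

*R10.* Here v → y ← v′. Possibly directed paths with unshielded consecutive triples lead from x to v and to v′, and their second vertices are distinct and nonadjacent. In every member, one of these paths starts out of x and is therefore directed. By induction v → z ← v′, so x is an ancestor of z in every member. □
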